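**ON THE NUMBER OF LAGRANGE MULTIPLIERS IN EXACT DUAL BOUNDS FOR GENERIC POLYNOMIAL MINIMIZATION PROBLEMS**

Claude

*Autonomous unpublished manuscript*

UDC 519.8

Fix $s\ge1$ and $n\ge2$, and let $P_a(x)=\sum_{|\nu|\le 2n}a_\nu x^\nu$, $x\in\mathbb R^s$. Denote by $\mathcal A$ the set of coefficient vectors $a$ for which the form of degree $2n$ is positive definite. For $a\in\mathcal A$ we wish to find $f^*(a)=\min_xP_a(x)$. "Almost all $a$" will mean all $a$ outside the zero set of some nonzero polynomial.

By a *scheme* we mean a problem

$$\inf K_0(a,y),\quad y\in\mathbb R^N;\qquad K_i(a,y)=0,\quad i=1,\dots,m, \tag{1}$$

where the $K_i$ have degree at most two in $y$ and their coefficients are arbitrary real rational functions of $a$. Its Lagrange function and dual bound are

$$L(y,u)=K_0+\sum_{i=1}^mu_iK_i=(1,y)^TM(u)(1,y),\qquad \psi^*(a)=\sup_u\inf_yL(y,u). \tag{2}$$

Here $M(u)$ is a symmetric matrix of order $N+1$, affine in $u$. The scheme is *exact* if $\psi^*(a)=f^*(a)$ for almost all $a\in\mathcal A$.

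We call (1) a *substitution scheme* if there is a rational map $Y(a,x)$ with the following property: for almost all $a\in\mathcal A$, the point $Y(a,x^*)$, where $x^*$ minimizes $P_a$, is defined, is feasible in (1), and has objective value $f^*(a)$. This covers all polynomial or rational substitutions, with any redundant equalities that hold at the minimizer.

For $s=1$, Shor [1] proved that the substitution $y_i=x^i$, $i\le n$, gives an exact scheme when all the relations $y_py_q=y_{p'}y_{q'}$, $p+q=p'+q'$, are imposed. Of these, $n(n-1)/2$ are linearly independent. He asked whether redundant constraints can make the dual bound exact in general. Outside Hilbert's cases, the cone of nonnegative polynomials has no semidefinite representation [2], so it is natural to let the constraints depend on $a$. The results of Parrilo [3] and of Nie, Demmel and Sturmfels [4] then give an exact scheme. It uses all $\delta(\delta-1)/2$ quadratic relations among the functions on the set of critical points, where

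$$\delta=(2n-1)^s.$$

The number $m$ is the dimension of the convex problem (2), and we ask how small it can be. Averkov's lower bound [5] concerns the order of the matrices and assumes affine dependence on $a$. The certificates of Davis and Papp [6] consist of only as many numbers as $P_a$ has coefficients, but the condition imposed on these numbers is not a linear matrix inequality. We know of no earlier lower bound on $m$ for rational dependence on $a$.

Put $\Delta=\binom{n+s-1}{s}$. We prove that the least $m$ in an exact substitution scheme satisfies

$$\lfloor\Delta/2\rfloor\le m\le2\delta-3. \tag{3}$$

For fixed $s$, its order is therefore $n^s$, whereas the schemes above have order $n^{2s}$. For $s=1$, (3) reads $\lfloor n/2\rfloor\le m\le4n-5$. We also prove that the lower bound holds up to a factor $O(\log N)$ for every exact scheme.

We begin with the construction. Let $\chi(t)=t^\delta+\sum_{i<\delta}\chi_it^i$ be a real polynomial. The variables will be $y_1,\dots,y_{\delta-1}$. Put $y_0=1$ and define the affine functions $y_\delta,y_{\delta+1},\dots$ by $y_{k+\delta}=-\sum_{i<\delta}\chi_iy_{k+i}$. Instead of imposing the relations $y_iy_j=y_{i+j}$ separately, we retain one sum for each value of $i+j$:

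$$\min y_1;\qquad R_k(y):=\sum_{i=0}^k(y_iy_{k-i}-y_k)=0,\quad k=2,\dots,2\delta-2. \tag{4}$$

**THEOREM 1.** Suppose that the roots of $\chi$ are simple and that at least one is real. Let $t^*$ be the least real root. The feasible points of (4) are the points $(t,\dots,t^{\delta-1})$, where $t$ is a real root. There are real multipliers for which the Lagrange function of (4) is strictly convex and has minimum $t^*$.

**Proof.** Let $t_1,\dots,t_\delta$ be the complex roots. There are unique affine functions $e_j(y)$ such that $y_k=\sum_je_jt_j^k$ for all $k\ge0$. Their sum is 1, and for real $y$ conjugate roots have conjugate $e_j$. Put

$$\varphi(t)=\sum_j\frac{e_j}{t-t_j}=\sum_{k\ge0}y_kt^{-k-1}.$$

Computing $\varphi'+\varphi^2$ from each expression, and using $R_0=R_1=0$, we obtain

$$\sum_{k\ge2}R_kt^{-k-2}=\sum_j\left(\frac{D_j}{(t-t_j)^2}+\frac{2C_j}{t-t_j}\right), \tag{5}$$

where

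$$D_j=e_j^2-e_j,\qquad C_j=e_j\sum_{l\ne j}\frac{e_l}{t_j-t_l}.$$

The product of (5) with $\chi^2$ is a polynomial in $t$. Only the terms with $k\le2\delta-2$ on the left contribute to its coefficients. Hence every $C_j$ and $D_j$ is a linear combination of $R_2,\dots,R_{2\delta-2}$, with complex coefficients independent of $y$.

At a feasible point all $D_j$ vanish, so one $e_j$ equals 1 and the others equal 0. Conversely, such a choice makes (5) vanish. This proves the first assertion.

Put $\tau_j=t_j-t^*$. None of these numbers is real and negative. With the principal logarithm, define $w_j=\tau_j\log\tau_j$ and $v_j=\tau_jw_j$; both are taken to be zero if $\tau_j=0$. The integral

$$\int_0^\infty\frac{\tau_j\tau_l\,dr}{(\tau_j+r)(\tau_l+r)}$$

equals $\tau_j$ when $j=l$. When $j\ne l$, it equals

$$\tau_j\tau_l\frac{\log\tau_j-\log\tau_l}{\tau_j-\tau_l}=\frac{v_j-v_l}{t_j-t_l}-w_j-w_l,$$

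the left side being read as zero if $\tau_j\tau_l=0$. (This is the classical integral for the Löwner matrix of the logarithm; cf. [7].) Multiply by $e_je_l$ and sum. Since $e_j\sum_{l\ne j}e_l=-D_j$ and $\sum_j\tau_je_j=y_1-t^*$, the result is

$$y_1-t^*+\sum_j\big[(\tau_j+2w_j)D_j+2v_jC_j\big]=\int_0^\infty\Big(\sum_j\frac{\tau_je_j}{\tau_j+r}\Big)^2dr. \tag{6}$$

The left side has the form $y_1-t^*+\sum_ku_kR_k$. For real $y$, the sum under the integral is real, so we may replace the $u_k$ by their real parts. The integral is nonnegative, and it vanishes exactly when $e_j=0$ for all $t_j\ne t^*$. Thus $L(y,u)-t^*$ is a nonnegative quadratic function with exactly one zero. Such a function is strictly convex. Q.E.D.

**THEOREM 2.** There is an exact substitution scheme with $N=\delta-1$ and $m=2\delta-3$.

**Proof.** For almost all $a$, the polynomial $P_a$ has exactly $\delta$ complex critical points, and its values at them are distinct. This follows from Bézout's theorem and the example $\sum_ic_i(x_i^{2n}-2nx_i)$ with general $c_i$, whose critical points are nondegenerate.

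Let $\chi$ be the monic polynomial whose roots are the critical values. Its coefficients are symmetric in the critical points and hence rational in $a$. Since the values are distinct, a real critical value comes from a real critical point. Consequently $t^*=f^*(a)$ for almost all $a\in\mathcal A$. Apply Theorem 1, with the substitution $y_i=P_a(x)^i$. Q.E.D.

Two examples illustrate the construction and the obstacle to improving it.

I. For $\chi=t^3+pt+q$ we have $y_3=-py_1-q$ and $y_4=-py_2-qy_1$. The constraints (4) are $y_1^2=y_2$, $y_1y_2=y_3$ and $y_2^2+2y_1y_3=3y_4$.

II. Let $0<|\eta|<\xi^2$. The polynomial $(x^2-\xi)^2+\eta$ is positive when the signs of $(\xi,\eta)$ are

$$(+,+),\qquad(-,+),\qquad(-,-). \tag{7}$$

It has a negative minimum for the remaining pattern $(+,-)$, which is the product of these three.

We shall place many independent copies of Example II in one polynomial and show that each requires a multiplier of its own.

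**THEOREM 3.** Every exact substitution scheme has $m\ge\lfloor\Delta/2\rfloor$, regardless of $N$ and of the degrees of its rational data.

**Proof.** We compare different orderings of one field. This is the method of fans, which Bröcker used to count the inequalities needed to describe a semialgebraic set [8]. Consider the fields of iterated Laurent series

$$F_0=\mathbb R((\xi_1))\cdots((\xi_k))((\eta_1))\cdots((\eta_k)),\qquad F=F_0((\beta))\cdots((\varepsilon_\nu))\cdots,$$

with one indeterminate $\varepsilon_\nu$ for each coefficient $a_\nu$. Every nonzero element of $F$ has a leading term, which is a real multiple of a monomial. A choice of signs for the indeterminates defines an ordering $\sigma$, in which each element has the sign of its leading term. Each indeterminate is then infinitesimal over the field preceding it.

Let $\mathbb R_\sigma$ be the real closure of $(F,\sigma)$. By Tarski's principle, first-order statements true over $\mathbb R$ hold over $\mathbb R_\sigma$. The proof rests on two lemmas.

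**LEMMA 1.** Let $X$ be a finite set of points with coordinates in $F_0(\sqrt{\xi_1},\dots,\sqrt{\xi_k})$, stable under changes of sign of the radicals. Suppose that polynomials of degree at most $n-1$ take arbitrary values on $X$. Let $B\in F_0[x]$ have degree at most $n-1$ and no zeros in $X$. Then there is a polynomial $P\in F[x]$ of degree $2n$, whose coefficients are algebraically independent over $\mathbb R$, with the following properties.

(a) In every ordering $\sigma$, its leading form is positive definite. Its minimum over $\mathbb R_\sigma^s$ is negative if $B$ is negative at some point of $X\cap\mathbb R_\sigma^s$, and is positive otherwise.

(b) For each $z\in X$, it has a critical point with coordinates in $F_0(z)[[\beta,\varepsilon]]$ and critical value $\beta^2B(z)+\cdots$. Each omitted term is divisible by $\beta^3$ or by some $\varepsilon_\nu$.

**Proof.** Let $I$ be the space of polynomials of degree at most $n$ that vanish on $X$. Since $X$ is Galois stable, $I$ has a basis $g_1,\dots,g_h\in F_0[x]$. Choose Lagrange polynomials $\ell_z$, $z\in X$, of degree at most $n-1$. Then $I$ contains

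$$x_i^n-\sum_zz_i^n\ell_z,\qquad 1-\sum_z\ell_z,\qquad (x_i-z_i)\ell_z.$$

The first polynomials show that $Q=\sum_ig_i^2$ has a positive definite form of degree $2n$. The second and third show that the common zeros of the $g_i$ are exactly the points of $X$. The third also show that the gradients of the $g_i$ span the whole space at each $z\in X$. The field $F_0(\sqrt{\xi_1},\dots,\sqrt{\xi_k})$ can be ordered, so the Hessian $2\sum_i\nabla g_i\nabla g_i^T$ of $Q$ is nonsingular at $z$. Put

$$P=Q+\beta^2B+\sum_\nu\varepsilon_\nu x^\nu.$$

The last sum makes the coefficients algebraically independent.

If $B(z)<0$ at a real point $z\in X$, then $P(z)<0$. Otherwise $B$ is positive at all real zeros of $Q$. Over $\mathbb R$, compactness would then show that adding any sufficiently small positive multiple of $B$ to $Q$ gives a strictly positive polynomial. Moreover, strict positivity together with positive definiteness of the leading form is an open condition. Both statements transfer to real closed fields. Applying them first to $\beta$ and then to $\varepsilon$ proves (a).

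The formal implicit function theorem at $z$ gives the critical point in (b). Its value has the stated form because $Q$ and $\nabla Q$ vanish at $z$. The lemma is proved.

Let $\tilde a$ be the coefficient vector of $P$. It lies on no proper algebraic subset defined over $\mathbb R$, so it can be substituted into the scheme. From now on $M(u)$ has coefficients in $F$. Call $\sigma$ *good* if $\min P>0$ over $\mathbb R_\sigma^s$, and *bad* otherwise. Exactness, (a) and Tarski's principle give

$$\sigma\text{ is good}\iff M(u)\succeq0\text{ for some }u\in\mathbb R_\sigma^m. \tag{8}$$

**LEMMA 2.** For a substitution scheme and any critical point $x$ of $P$ in an extension of $F$, the point $y=Y(\tilde a,x)$ is defined, and $L(y,u)=P(x)$ identically in $u$.

**Proof.** The equations $\nabla P_a(x)=0$ express the $s$ linear coefficients of $P_a$ in terms of $x$ and the other coefficients. Thus they define an irreducible variety $V$ whose dimension is the number of coefficients. The pairs $(a,x^*)$ in the definition of a substitution scheme have a Zariski dense projection to the coefficient space, so they are Zariski dense in $V$. Hence $Y$ is defined at the generic point of $V$, where $K_0(a,Y)=P_a(x)$ and $K_i(a,Y)=0$ for $i\ge1$. By algebraic independence, $(\tilde a,x)$ is a generic point of $V$. The lemma is proved.

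Now let $k=\lfloor\Delta/2\rfloor$. The polynomials of degree at most $n-1$ form a space of dimension $\Delta$. We can therefore choose $2k$ points of $\mathbb R^s$ on which they take arbitrary values. Write these points as $b_j\pm d_j$ and put

$$X=\{b_j\pm\sqrt{\xi_j}\,d_j:\ j=1,\dots,k\}. \tag{9}$$

A suitable interpolation determinant for $X$ is a polynomial in the $\sqrt{\xi_j}$ that is nonzero when they all equal 1. Thus $X$ satisfies the hypothesis of Lemma 1. Choose $B$ equal to $\eta_j$ at both points of the $j$th pair; averaging over the changes of sign, we may take $B\in F_0[x]$. By (a), an ordering is good exactly when every pair $(\xi_j,\eta_j)$ has one of the patterns (7).

By (b), there are critical points $x_j^\pm$ that are conjugate in $F(\sqrt{\xi_j})$ and for which

$$c_j=\tfrac12\big(P(x_j^+)+P(x_j^-)\big)\in F$$

has the sign of $\eta_j$ in every ordering. Write $(1,Y(\tilde a,x_j^\pm))=p_j\pm\sqrt{\xi_j}\,q_j$, with $p_j,q_j\in F^{N+1}$. Averaging the two identities given by Lemma 2 yields

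$$p_j^TM(u)p_j+\xi_j\,q_j^TM(u)q_j=c_j.$$

The function $h_j(u)=2p_j^TM(u)p_j/c_j-1$ is affine in $u$ and has coefficients in $F$. If $M(u)\succeq0$, the last identity gives

$$|h_j|\le1\ \text{ for }(+,+),\qquad h_j\ge1\ \text{ for }(-,+),\qquad h_j\le-1\ \text{ for }(-,-). \tag{10}$$

Suppose that $m<k$. Then there is a nontrivial identity

$$\sum_{j=1}^k\lambda_jh_j(u)=\lambda_0,\qquad\lambda_j\in F.$$

Divide it by the dominant one among the leading monomials of $\lambda_0,\dots,\lambda_k$. Each $\lambda_j$ becomes a real number $\mu_j$ plus an infinitesimal. The $\mu_j$ are not all zero and do not depend on the ordering. Changing all signs if necessary, assume $\mu_0\le0$.

For $j\ge1$, choose the pattern $(-,+)$ if $\mu_j>0$, the pattern $(-,-)$ if $\mu_j<0$, and the pattern $(+,+)$ if $\mu_j=0$. An ordering with these patterns is good, so (8) provides a vector $u$ satisfying (10). At this vector, $\lambda_jh_j\ge|\lambda_j|$ if $\mu_j\ne0$, and $\lambda_jh_j$ is infinitesimal otherwise. Therefore

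$$\sum_{j=1}^k|\mu_j|\le\mu_0\le0.$$

All the $\mu_j$ vanish, which is a contradiction. Theorem 3 is proved.

We next drop the assumption that the variables $y$ are related to $x$ at all.

**THEOREM 4.** Every exact scheme satisfies

$$m\ge\lfloor\Delta/2\rfloor\,\frac{\ln(3/2)}{\ln(N+2)}\qquad\text{and}\qquad m\ge\lfloor\log_2\Delta\rfloor. \tag{11}$$

**Proof.** Lemma 1 and (8) did not use the map $Y$. Let $\kappa$ be the number of indeterminates in $F$. This field is Henselian, with residue field $\mathbb R$ and value group $\mathbb Z^\kappa$. We use two standard facts about a finite extension $F'$ of $F$ that admits an ordering; see [8, 9].

(i) By the Baer–Krull theorem, $F'$ has $2^\kappa$ orderings, and their sign functions form a coset of a group of characters of $F'^*$. In particular, the product of three orderings is an ordering.

(ii) The extension is totally and tamely ramified, so it is generated by elements that have a positive power in $F$.

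For the first inequality, use the polynomial constructed from (9). Consider only orderings in which $\beta$ and all $\varepsilon_\nu$ are positive. Exactly $3^k$ of these are good.

We choose $\rho,\omega\in F$ as even powers of the last indeterminate; such powers can be arbitrarily large or small in every $\mathbb R_\sigma$. Take $\rho$ so large that (8) has a solution with $|u|^2<\rho$ for every good $\sigma$. For bad $\sigma$, the maximum of the least eigenvalue of $M(u)$ on $|u|^2\le\rho$ is negative. Hence, for small enough $\omega$, the system

$$M(u)+\omega I\succ0,\qquad|u|^2<\rho \tag{12}$$

is solvable exactly for the good orderings.

We select solutions of bounded algebraic degree, as in [10]. The polynomial

$$H(u)=(\rho-|u|^2)\det(M(u)+\omega I)\in F[u]$$

has degree at most $N+3$. Over $\mathbb R$, such a polynomial vanishes on the boundary of the set (12), and its logarithm has a negative definite Hessian inside. By transfer, for each good $\sigma$ the set (12) contains a nondegenerate critical point $u_\sigma$ of $H$. By Bézout's theorem, $H$ has at most $(N+2)^m$ nondegenerate critical points over the algebraic closure of $F$. Thus the good orderings fall into at most $(N+2)^m$ classes, according to the maximal ideal $\mathfrak m\subset F[u]$ of $u_\sigma$.

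Let $\sigma_1,\sigma_2,\sigma_3$ belong to one class. They extend to orderings of $F'=F[u]/\mathfrak m$ in which $\rho-|u|^2$ and the leading principal minors of $M(u)+\omega I$ are positive. By (i), the product of these extensions is an ordering with the same property. Its real closure is $\mathbb R_{\sigma_1\sigma_2\sigma_3}$, so $\sigma_1\sigma_2\sigma_3$ is good.

The product of the three patterns (7) is the forbidden pattern. Hence at most two patterns occur at each position $j$ within a class, and the class has at most $2^k$ elements. Therefore $3^k\le2^k(N+2)^m$, which is the first inequality.

For the second inequality, take instead $k=\lfloor\log_2\Delta\rfloor$. Let $X$ consist of the $2^k$ conjugates of the point

$$\sum_{S\subset\{1,\dots,k\}}b_S\prod_{j\in S}\sqrt{\xi_j},\qquad b_S\in\mathbb R^s.$$

When the radicals are replaced by $\pm1$, these can be any $2^k$ prescribed points. Thus, as with (9), the $b_S$ can be chosen so that Lemma 1 applies. Put $B=\eta_1$. If some $\xi_j$ is negative, complex conjugation fixes no point of $X$. Hence an ordering is bad exactly when all $\xi_j>0$ and $\eta_1<0$. Among all orderings of $F$, there are $2^{\kappa-k-1}$ bad ones.

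Append diagonal entries $\rho\pm u_i$ to $M(u)$, with $\rho$ so large that (8) remains true, and call the result $\tilde M(u)$. Fix a bad $\sigma$. The inequality $\tilde M(u)\succeq0$ is infeasible and includes bounds on all variables. By separation and transfer, there is a matrix $Z\succeq0$ over $\mathbb R_\sigma$ such that

$$\operatorname{tr}\big(Z\tilde M(u)\big)\equiv-1. \tag{13}$$

Choose $Z$ so that the field $F'$ generated by its entries has the least possible degree over $F$. Write $Z=\sum_i\lambda_iz_iz_i^T$ over $F'$, with $\lambda_i>0$. Since (13) consists of $m+1$ linear equations, Carathéodory's theorem over $F'$ allows us to assume that there are at most $m+1$ terms.

Let $T$ be the set of orderings of $F'$ in which all $\lambda_i$ are positive. It contains the ordering $\theta$ induced by $\mathbb R_\sigma$, so (i) gives $|T|\ge2^{\kappa-m-1}$. By (13), every member of $T$ restricts to a bad ordering of $F$.

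These restrictions are distinct. Indeed, suppose that $\theta_1\ne\theta_2$ in $T$ agree on $F$. Then $\theta\theta_1\theta_2\in T$ extends $\sigma$ and differs from $\theta$. It is induced by an $F$-embedding $\iota:F'\to\mathbb R_\sigma$ other than the inclusion. This embedding sends each generator in (ii) to itself or its negative, so it is an involution of $F'$. All $\iota(\lambda_i)$ are positive in $\mathbb R_\sigma$. Hence $(Z+\iota Z)/2$ is a positive semidefinite solution of (13) over a smaller field, contrary to the choice of $Z$.

It follows that $2^{\kappa-m-1}\le2^{\kappa-k-1}$, that is, $m\ge k$. Theorem 4 is proved.

Three remarks describe the scope of these results.

1. The proofs of the lower bounds use exactness only through (8). They remain valid if $\psi^*(a)$ merely has the same sign as $f^*(a)$ for almost all $a\in\mathcal A$. Theorem 4 also applies to any linear matrix inequality of order $N+1$ in $m$ variables, with data rational in $a$, that tests positivity of $P_a$ for almost all $a\in\mathcal A$.

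2. The constraints (4) are written from the coefficients of $\chi$ alone. The roots enter only the formula for the optimal multipliers. These multipliers lie in the domain of positive definiteness, which is the strong ω-property in the terminology of [1]. Theorem 1 applies equally to a constrained problem whenever its optimal value is the least real root of a known polynomial with simple roots.

3. For fixed $s$, (3) determines the order of $m$ for substitution schemes. Theorem 4 determines it up to a factor $O(\log n)$ for all schemes in which $N$ is polynomial in $n$. For arbitrary schemes with unrestricted $N$, we have proved only the logarithmic bound in (11). Also, the scheme of Theorem 2 uses the equations $\nabla P_a=0$. We do not know whether $O(n)$ multipliers suffice for $s=1$ when, as in [1], the constraints must hold identically in $x$.

**LITERATURE CITED**

1. N. Z. Shor, "An approach to obtaining global extremums in polynomial mathematical programming problems," Kibernetika, No. 5, 102–106 (1987).
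2. C. Scheiderer, "Spectrahedral shadows," SIAM J. Appl. Algebra Geom., 2, 26–44 (2018).
3. P. A. Parrilo, "An explicit construction of distinguished representations of polynomials nonnegative over finite sets," IfA Technical Report AUT02-02, ETH Zürich (2002).
4. J. Nie, J. Demmel, and B. Sturmfels, "Minimizing polynomials via sum of squares over the gradient ideal," Math. Program., 106, 587–606 (2006).
5. G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," SIAM J. Appl. Algebra Geom., 3, 128–151 (2019).
6. M. M. Davis and D. Papp, "Dual certificates and efficient rational sum-of-squares decompositions for polynomial optimization over compact sets," arXiv:2105.11369 (2021).
7. K. Löwner, "Über monotone Matrixfunktionen," Math. Z., 38, 177–216 (1934).
8. C. Andradas, L. Bröcker, and J. M. Ruiz, Constructible Sets in Real Geometry, Springer, Berlin (1996).
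9. A. J. Engler and A. Prestel, Valued Fields, Springer, Berlin (2005).
10. L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," J. Global Optim., 10, 351–365 (1997).
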